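# Retention of Assumptions in Contract-Based Decompositions of Networked Systems under Unknown Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks how much a coalition may assume about its neighbors when it knows its own members but not how the other agents are grouped. The resulting assume-guarantee contracts must correctly decompose a conjunction of local specifications for every partition, with no further condition on the controllers. We study the fraction of the total value of the available assumptions that can be kept, in the worst case over nonnegative additive valuations. For $N$ fully coupled agents, we determine this fraction exactly. It lies between $1/(\sqrt N+1)$ and $1/\sqrt N$ and is achievable on every $N$-agent network, whereas fully coupled coalitions that inherit their members' assumptions achieve only $1/N$. For a coupling graph of treewidth $\tau$, the fraction is at least $1/((\tau+2)\log_2N)$ and at most $O(\tau^{-c})$ for an absolute constant $c>0$. On a directed ring it equals $1/2$.

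## I. INTRODUCTION

Assume-guarantee contracts [2] allow the parts of a network to be designed separately. A part that may assume good behavior of a neighbor faces a smaller disturbance, so nontrivial assumptions are valuable. They can, however, justify one another in a circle. Known remedies place an additional requirement on the implementations [3], [4], or compute contracts and controllers together for a given partition [5].

Kanno, Hoshino, and Hatanaka [1] ask instead for contracts that are correct for every partition into coalitions. They show that correctness for one partition amounts to a covering condition and the acyclicity of a graph of assumptions. In their construction, a coalition inherits all the assumptions of its members. On a directed ring or a complete graph, the nontrivial assumptions must then all be made by one agent or all concern one agent.

Inheritance is only one way to write a coalition's contract. A coalition could use its membership to decide which assumptions to keep. Its contract would still be independent of the rest of the partition, so regrouping other agents would require neither a new controller nor a new correctness check. To our knowledge, the limits of this freedom have not been studied.

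The closest results come from extremal set theory. Frankl and Kupavskii [6] prove an Erdős–Ko–Rado theorem for $\{0,\pm1\}$-vectors. In our terms, it gives the largest number of assumptions that coalitions of one fixed size $k\le N/2$ can keep on a complete graph. The case $k=2$ was also solved by Cameron [7]. For $2k\le N\le k^2$ the fraction kept is $k/N$, which already implies the leading term $1/\sqrt N$ of our upper bound for complete graphs. These results, however, treat neither the competition between different coalition sizes nor the requirement that coalitions be connected in a sparse graph.

This letter treats both. First, we solve the problem on complete graphs exactly, for all coalition sizes at once. We use the two constructions and the shifting and averaging steps of [6]. The new ingredients are a sharp weighted inequality across sizes and a mixture of the constructions that keeps every assumption with the same probability. Next, we show that treewidth governs the answer on arbitrary directed graphs, up to a polynomial and a factor $\log N$. The main step is a planar network on which only a vanishing fraction can be kept. Finally, we compare the results with inheritance on two examples.

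## II. PRELIMINARIES

### A. Coalitions and Contracts

We use the model of [1]. The coupling graph $G=(\mathcal I,E)$ is a loopless directed graph on $N$ agents with at least one edge. It is *complete* if it has all $N(N-1)$ edges. An undirected graph is read as having both directions of each edge.

A *coalition* is a nonempty, weakly connected set $C\subseteq\mathcal I$. Its neighbors form the set
$$\mathcal N_C:=\{j\notin C\mid (j,i)\in E\text{ for some }i\in C\}.$$
All partitions are partitions of $\mathcal I$ into coalitions.

Agent $i$ has a set of behaviors $\mathbb M_i$ and a specification $\emptyset\ne S_i\subsetneq\mathbb M_i$, given for instance by a temporal logic formula. The behaviors of the network are the elements $w$ of $\prod_i\mathbb M_i$. The contract of $C$ assumes $w_j\in W_j^C$ for all $j\in\mathcal N_C$ and guarantees $w_i\in S_i$ for all $i\in C$. A behavior meets the contract if it violates the assumption or satisfies the guarantee. The contracts are *correct* for a partition $P$ if every behavior meeting the contracts of all $C\in P$ lies in $\prod_iS_i$.

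Let $\Gamma_P$ be the directed graph on $P$ with an edge from $D$ to $C$ whenever $\mathbb M_j\not\subseteq W_j^C$ for some $j\in D\cap\mathcal N_C$. By [1, Lemma 1 and Theorem 1], correctness for $P$ is equivalent to
$$S_j\subseteq W_j^C\ \ (C\in P,\ j\in\mathcal N_C)\qquad\text{and}\qquad\Gamma_P\text{ is acyclic}.\tag{1}$$
In [1] the assumptions are *inherited*: agent $i$ fixes a set $W_j^i$ for each of its neighbors $j$, and $W_j^C$ is the intersection of these sets over the members of $C$. Criterion (1) also applies to arbitrary $W_j^C$, because for a fixed $P$ we may put $W_j^i:=W_j^C$ for $i\in C$.

### B. Combinatorial Tools

Treewidth and minors refer to the underlying undirected graph. We use three published facts.

**(F1)** [8] Let $1\le t\le h$, and let $\mathcal H$ be a family of $h$-sets any two of which share at least $t$ elements. Then at least $|\mathcal H|$ sets of size $h-t$ are contained in members of $\mathcal H$.

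**(F2)** [9] A graph of treewidth at most $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves no component with more than half of the vertices.

**(F3)** [10], [11] There is a constant $c_0>0$ such that, for $n\ge2$, every graph of treewidth at least $n^{c_0}$ contains every planar graph with at most $n$ vertices as a minor.

## III. PROBLEM FORMULATION

A *link* is a pair $(C,j)$ with $C$ a coalition and $j\in\mathcal N_C$. Let $\mathcal L$ be the set of links. We allow $W_j^C$ to depend arbitrarily on $(C,j)$, but not on the partition.

By (1), we must have $S_j\subseteq W_j^C$. Correctness then depends only on the set $R$ of links with $\mathbb M_j\not\subseteq W_j^C$. For a given $R$, the strongest assumptions are $W_j^C=S_j$ on $R$ and $W_j^C=\mathbb M_j$ elsewhere. Nothing is therefore lost by the following definition.

**Definition 1 (Rule).** A *rule* is a set $R\subseteq\mathcal L$, equipped with these strongest assumptions. We say that $C$ *relies on* $j$ if $(C,j)\in R$. The rule is *correct* if its contracts are correct for every partition.

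A *cycle* is a sequence of links $(C_1,j_1),\dots,(C_m,j_m)$, $m\ge2$, whose coalitions are pairwise disjoint and satisfy $j_t\in C_{t+1}$, with indices modulo $m$. A cycle with $m=2$ is a *clash*.

**Lemma 1.** A rule is correct if and only if it contains no cycle.

*Proof.* The graph $\Gamma_P$ has a directed cycle exactly when the rule contains a cycle whose coalitions lie in $P$. Any pairwise disjoint coalitions extend to a partition by adding singletons. Now apply (1). ∎

A *valuation* is a nonzero map $\beta:\mathcal L\to[0,\infty)$, extended additively to sets. For example, in the tube design of [1], coalition $C$ receives the disturbance $\sum_{j\in\mathcal N_C}B_{C,j}u_j$. Suppose that the inputs are scalars with $|u_j|\le1$ and that $S_j$ enforces $|u_j|\le\bar u_j<1$. Relying on $j$ lowers the disturbance bound $\sum_j\|B_{C,j}\|$ by $(1-\bar u_j)\|B_{C,j}\|$. This saving, multiplied by the frequency with which $C$ is formed, is a valuation.

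**Definition 2 (Retention ratio).** The *retention ratio* of $G$ is
$$\nu(G):=\min_\beta\ \max_{R\text{ correct}}\frac{\beta(R)}{\beta(\mathcal L)}.$$

By the minimax theorem,
$$\nu(G)=\max_{\mathbf R}\ \min_{(C,j)\in\mathcal L}\Pr[(C,j)\in\mathbf R],\tag{2}$$
where $\mathbf R$ ranges over random correct rules. Every outcome of $\mathbf R$ is correct for every partition, so the randomness introduces no probability of failure.

**Problem 1.** Determine the largest retention ratio that can be guaranteed on every network of $N$ agents.

**Problem 2.** Identify the structural property of $G$ that governs $\nu(G)$.

Section IV solves Problem 1, and Section V addresses Problem 2.

## IV. THE EXACT RATIO UNDER FULL COUPLING

Consider the complete graph on $n$ agents, and define
$$\omega(C,j):=\frac1{(|C|-1)!},\qquad \Lambda_n:=\sum_{k=1}^{n-1}\frac1{(k-1)!}\binom n{k+1}.$$
We will show that $\omega$ is a worst valuation. For a fixed agent $s$, Pascal's identity gives
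$$\sum_{C\not\ni s}\omega(C,s)=\sum_{k=1}^{n-1}\frac1{(k-1)!}\binom{n-1}k=\Lambda_n-\Lambda_{n-1}.\tag{3}$$
The factorial weights make the following exchange between sizes possible.

**Lemma 2.** Let $\mathcal X\subseteq\mathcal Y$ be families of subsets of a finite set $T$, with $A\cap B\ne\emptyset$ for all $A\in\mathcal X$ and $B\in\mathcal Y$. Then
$$\sum_{A\in\mathcal X}\frac1{|A|!}\le\sum_{B\subseteq T,\ B\notin\mathcal Y}\frac1{(|B|+1)!}.\tag{4}$$

*Proof.* Put $m:=|T|$. Let $\mathcal U$ consist of the subsets of $T$ that contain a member of $\mathcal X$, and let $u_a$ count its members of size $a$. Any two members of $\mathcal U$ intersect, $u_0=0$, and no complement of a member of $\mathcal U$ lies in $\mathcal Y$. Hence the right side of (4) minus the left side is at least
$$\sum_{a=1}^m u_a\Big(\frac1{(m+1-a)!}-\frac1{a!}\Big)=\sum_{1\le a\le m/2}(u_{m+1-a}-u_a)\Big(\frac1{a!}-\frac1{(m+1-a)!}\Big).$$
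It suffices to show that $u_{m+1-a}\ge u_a$ for $1\le a\le m/2$.

The complements of the $a$-sets in $\mathcal U$ have size $m-a$ and pairwise share at least $m-2a+1$ elements. By (F1), together they contain at least $u_a$ sets of size $a-1$. The complements of these sets have size $m+1-a$ and belong to $\mathcal U$. ∎

**Lemma 3.** On the complete graph with $n$ agents, every rule $R$ without a clash satisfies
$$\sum_{(C,j)\in R}\frac1{(|C|-1)!}\le\Lambda_n.\tag{5}$$

*Proof.* We use induction on $n$. For $n=1$ there are no links and $\Lambda_1=0$.

Let $n\ge2$. As in [6], represent $(C,j)$ by the vector that equals $1$ on $C$, $-1$ at $j$, and $0$ elsewhere. Two such vectors have inner product at least $-2$, with equality exactly when the links clash.

For $p\ne1$, let $\sigma$ exchange coordinates $1$ and $p$. The *shift* of $R$ replaces each $x\in R$ satisfying $x_1>x_p$ and $\sigma x\notin R$ by $\sigma x$. It preserves $\omega(R)$. Every $z$ in the shifted rule has $z\in R$ or $\sigma z\in R$, and both hold if $z_1\ge z_p$.

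Suppose that $x$ and $y$ clash in the shifted rule. If $x_1\ge x_p$ or $y_1\ge y_p$, then $R$ contains one of the clashes $\{x,y\}$ and $\{\sigma x,\sigma y\}$. Otherwise,
$$\langle\sigma x,y\rangle=\langle x,y\rangle-(x_1-x_p)(y_1-y_p)<-2.$$
Both cases are impossible, so shifting creates no clash. A shift that changes $R$ decreases $\sum_{x\in R}x_1$. We may therefore assume that no shift changes $R$.

For $p\ne1$, put $T_p:=\{1,\dots,n\}\setminus\{1,p\}$ and
$$\mathcal X_p:=\{A\subseteq T_p\mid(A\cup\{1\},p)\in R\},\qquad \mathcal Y_p:=\{B\subseteq T_p\mid(B\cup\{p\},1)\in R\}.$$
Invariance under shifts gives $\mathcal X_p\subseteq\mathcal Y_p$. Disjoint sets $A\in\mathcal X_p$ and $B\in\mathcal Y_p$ would give a clash, so Lemma 2 applies.

Divide the weight of each link $(C,1)$ equally among the members $p$ of $C$, each receiving $1/|C|!$. The links of $R$ that involve agent $1$, as a member or as the neighbor, then have total weight
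$$\sum_{p\ne1}\Big(\sum_{A\in\mathcal X_p}\frac1{|A|!}+\sum_{B\in\mathcal Y_p}\frac1{(|B|+1)!}\Big)\le\sum_{p\ne1}\sum_{B\subseteq T_p}\frac1{(|B|+1)!}.$$
The right side is the weight of all links of the form $(C,1)$, which is $\Lambda_n-\Lambda_{n-1}$ by (3). By induction, the remaining links of $R$ weigh at most $\Lambda_{n-1}$. ∎

Inequality (5) is sharp, and its extremal rules can be mixed so that all links are treated alike.

**Theorem 1.** Define $\nu_1:=1$ and
$$\nu_n:=\frac{1+(n-1)\nu_{n-1}}{n(1+\nu_{n-1})}\qquad(n\ge2).\tag{6}$$
Every coupling graph on $N\ge2$ agents satisfies $\nu(G)\ge\nu_N$, with equality if $G$ is complete. Moreover,
$$\frac1{\sqrt N+1}\le\nu_N\le\frac1{\sqrt N}.\tag{7}$$

*Proof.* We construct a random rule $\mathbf R_V$ for the complete graph on a set $V$ of $n$ agents. For $n=1$ it is empty. For $n\ge2$, choose $s\in V$ uniformly and independently take one of two steps.

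- *Sink step*, with probability $\nu_{n-1}/(1+\nu_{n-1})$: take all links $(C,j)$ within $V$ with $s\in C$, and stop.
- *Source step*, with probability $1/(1+\nu_{n-1})$: take all links $(C,s)$ within $V$, together with an independent sample of $\mathbf R_{V\setminus\{s\}}$.

After a sink step, all coalitions that rely on anyone contain $s$, so there is no cycle. After a source step, no coalition containing $s$ relies on anyone. A cycle therefore cannot use a link $(C,s)$ and would lie in $\mathbf R_{V\setminus\{s\}}$. By induction and Lemma 1, every outcome is correct.

Fix a link $(C,j)$ with $|C|=k$. A sink step keeps it if $s\in C$. A source step keeps it if $s=j$, and passes it to the recursion if $s\notin C\cup\{j\}$. By induction,
$$\Pr[(C,j)\in\mathbf R_V]=\frac{k\nu_{n-1}+1+(n-k-1)\nu_{n-1}}{n(1+\nu_{n-1})}=\nu_n,$$
whatever the value of $k$. Restricting $\mathbf R_{\mathcal I}$ to the links of $G$ and applying (2) proves $\nu(G)\ge\nu_N$.

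Next, every outcome of $\mathbf R_V$ has weight exactly $\Lambda_n$. For a source step, this follows from (3) and induction. A sink step takes $k\binom{n-1}k$ links with $|C|=k$, so its weight is
$$\sum_{k\ge1}\frac1{(k-1)!}\binom{n-1}k+\sum_{k\ge2}\frac1{(k-2)!}\binom{n-1}k=(\Lambda_n-\Lambda_{n-1})+\Lambda_{n-1}.$$
For complete $G$, taking expectations gives $\Lambda_N=\nu_N\,\omega(\mathcal L)$. By Lemma 3, every correct rule has $\omega(R)\le\nu_N\,\omega(\mathcal L)$. Hence $\nu(G)\le\nu_N$.

Finally, (6) reads $1/\nu_n=f_n(1/\nu_{n-1})$, where $f_n(z):=n(z+1)/(z+n-1)$ is nondecreasing for $z>0$. We have
$$f_n(\sqrt{n-1})=\frac n{\sqrt{n-1}}\ge\sqrt n,\qquad f_n(\sqrt n+1)=\frac{\sqrt n(\sqrt n+2)}{\sqrt n+1}\le\sqrt n+1.$$
Induction gives $\sqrt n\le1/\nu_n\le\sqrt n+1$. ∎

The values for $N=2,3,4,5$ are $1/2$, $4/9$, $21/52$, and $136/365$.

The sink and source steps are the two constructions of [6]. They also correspond to the two cases of [1, Corollary 1], namely assumptions made by one agent and assumptions made about one agent. The gain over inheritance arises because a coalition containing a source drops its assumptions about all agents not chosen earlier. This allows the source step to be repeated.

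## V. RETENTION ON A GENERAL NETWORK

On a sparse graph, fewer sets are coalitions and fewer cycles must be avoided. We first show that planarity alone does not keep the ratio away from zero.

**Lemma 4.** For every sufficiently large $r$, there is an undirected planar graph $H_r$ with $O(r^{10})$ vertices and $\nu(H_r)\le6/r$.

*Proof.* We construct $r$ parallel coalitions, none of which can tell which of the others might contain a given neighbor.

*The graph.* Put $q:=r^4$. On the cylinder $[0,q]\times(\mathbb R/r\mathbb Z)$, call the part over $[k-1,k]$ *column* $k$. For $s\in\mathbb Z_r$, curve $s$ crosses this column in two straight segments. It descends from $(k-1,s)$ to a *tip* $(k-\frac12,s-\delta)$, with depth $0\le\delta<r$, and climbs back to $(k,s)$.

The depths are determined by the *state* of the column. A state consists of a bit and a label $(a,b)$ of distinct elements of $\mathbb Z_r$. If the bit is $0$, all depths are zero. If the bit is $1$, write $b=a+m$ with $1\le m<r$, and place the tips as follows:

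- curve $a+i$, for $0\le i<m$, has its tip at height $a-(m-i)/(2r)$;
- curve $b$ has its tip at height $a+\frac14$;
- the other curves have depth zero.

In each state, the tips of curves $a,a+1,\dots,a+r-1$ occur in strictly increasing order within an interval shorter than $r$. The curves are therefore disjoint. Under the label $(a,b)$, curves $a$ and $b$ remain disjoint even when drawn with different bits, since the first tip lies in $(a-\frac12,a]$ and the second in $\{a+\frac14,a+m\}$.

Draw all curves for all states. For every $k$ and $s$, add the vertical segment from $(k-\frac12,s)$ to $j_{k,s}:=(k-\frac12,s+\frac14)$. No curve meets the interior of this segment. Making all segment endpoints and crossings into vertices gives a planar graph $H_r$. Each half-column contains $O(r^3)$ segments, and two distinct ones meet at most once because all depths lie in $[0,r)$. Thus $H_r$ has $O(r^{10})$ vertices.

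For a sequence $x$ of $q$ states, let $C_s(x)$ be the coalition formed by the vertices on curve $s$. For $s\ne t$, we have established the following properties.

(a) If column $k$ has bit $0$, then $(C_s(x),j_{k,s})$ is a link.

(b) If column $k$ has bit $1$ and label $(s,t)$, then $j_{k,s}\in C_t(x)$.

(c) $C_s(x)$ does not depend on the labels of the columns with bit $0$.

(d) $C_s(x)\cap C_t(y)=\emptyset$ if $x$ and $y$ differ only in the bits of columns labeled $(s,t)$ or $(t,s)$.

*The bound.* Fix a correct rule, and choose all bits and labels of $x$ independently and uniformly. Let $K_s(x)$ be the set of columns $k$ with bit $0$ for which $C_s(x)$ relies on $j_{k,s}$. Let $K_{st}(x)$ consist of those among them labeled $(s,t)$. Call $s$ *heavy* if $|K_s(x)|\ge r^3$.

Condition on all bits and on the labels of the columns with bit $1$. By (c), this determines $K_s(x)$. If $s$ is heavy, then $|K_{st}(x)|$ is conditionally binomial with mean at least $r$. The Chernoff bound gives
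$$\Pr[s\text{ is heavy and }|K_{st}(x)|<r/2]\le e^{-r/8}.\tag{8}$$

Fix $s\ne t$, and let $\Omega$ be the set of sequences for which $|K_{st}|\ge r/2$ and $|K_{ts}|\ge r/2$. Obtain $y$ from $x$ by resampling the bits of all columns labeled $(s,t)$ or $(t,s)$. Given the labels and the other bits, $x$ and $y$ are independent and identically distributed. Jensen's inequality therefore gives
$$\Pr[x\in\Omega]^2\le\Pr[x\in\Omega,\ y\in\Omega].$$

Suppose that some $k\in K_{st}(x)$ has bit $1$ in $y$ and some $k'\in K_{ts}(y)$ has bit $1$ in $x$. By (b) and (d), the links $(C_s(x),j_{k,s})$ and $(C_t(y),j_{k',t})$ then form a clash in the rule, which is impossible. Hence all of $K_{st}(x)$ has bit $0$ in $y$, or all of $K_{ts}(y)$ has bit $0$ in $x$. Conditioning on $x$ in the first case and on $y$ in the second gives
$$\Pr[x\in\Omega,\ y\in\Omega]\le2\cdot2^{-r/2}.$$

With (8), the probability that both $s$ and $t$ are heavy is at most $2e^{-r/8}+2^{1/2-r/4}$. For large $r$, the probability that there are two heavy indices is thus at most $1/r$, and
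$$\mathbb E\sum_s|K_s(x)|\le q+r\cdot r^3+\frac1r\cdot rq=3q.\tag{9}$$
The expected number of links in (a) is $rq/2$. Averaging (9) over an optimal random rule in (2), independent of $x$, gives $\nu(H_r)\,rq/2\le3q$. ∎

This obstruction passes to every network of large treewidth, whatever the directions of its edges.

**Lemma 5.** Let $H$ be an undirected planar graph with $n$ vertices and at least one edge. If $G$ has treewidth at least $(13n)^{c_0}$, then $\nu(G)\le\nu(H)$.

*Proof.* For each ordered pair $(j,i)$ of adjacent vertices of $H$, add two adjacent vertices $p,p'$, each joined to both $i$ and $j$. Then delete the original edges. The resulting graph is planar and has at most $13n$ vertices. By (F3), its vertices $v$ can be represented by disjoint coalitions $V_v$ of $G$, such that the coalitions of adjacent vertices are joined by an edge in at least one direction.

For each $(j,i)$, name the two added vertices so that $G$ has an edge from $V_p$ to $V_{p'}$. Merge $V_p$ into $V_j$ and $V_{p'}$ into $V_i$. We obtain disjoint coalitions indexed by the vertices of $H$, with an edge from $V_j$ to $V_i$ for every ordered adjacent pair $(j,i)$.

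Map each link $(C,j)$ of $H$ to a link $(C^*,j^*)$ of $G$, where $C^*:=\bigcup_{i\in C}V_i$ and $j^*\in V_j\cap\mathcal N_{C^*}$. This map sends cycles to cycles, so the preimage of a correct rule is correct. The claim follows from (2). ∎

**Theorem 2.** There are absolute constants $c_1,c_2>0$ such that every coupling graph with $N$ agents and treewidth $\tau$ satisfies
$$\frac1{(\tau+2)\lfloor\log_2N\rfloor}\le\nu(G)\le\frac{c_1}{\tau^{c_2}}.\tag{10}$$

*Proof.* For large $\tau$, apply Lemma 5 to $H_r$, with $r$ the integer part of a small constant multiple of $\tau^{1/(10c_0)}$. Lemma 4 then gives the upper bound. The remaining values of $\tau$ are covered by increasing $c_1$, since $\nu(G)\le1$.

For the lower bound, we use the standard recursive decomposition by separators. The *pieces* of depth $0$ are the weak components of $G$. In each piece $Q$, choose a separator $X_Q$ by (F2). The components of $Q\setminus X_Q$ are pieces of the next depth. Pieces of depth $d$ are pairwise disjoint and have at most $N/2^d$ agents.

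Choose $d$ uniformly from $\{0,\dots,\lfloor\log_2N\rfloor-1\}$. In each piece $Q$ of depth $d$, consider the links with $C\cup\{j\}\subseteq Q$, and choose uniformly among the following $|X_Q|+1\le\tau+2$ options:

- for one $s\in X_Q$, keep the links with $s\in C$;
- keep the links with $j\in X_Q$ and $C\cap X_Q=\emptyset$.

Because the pieces are disjoint, a cycle of kept links would lie in one piece. Under an option of the first kind, no two of its coalitions could be disjoint. Under the last option, none of its neighbors could belong to one of its coalitions. The rule is therefore correct.

For any link, $C\cup\{j\}$ is weakly connected, so it lies in some piece $Q$ whose separator it meets. This piece has at least two agents, so its depth is at most $\lfloor\log_2N\rfloor-1$. At least one option for $Q$ keeps the link. Now apply (2). ∎

**Corollary 1.** For a sequence of coupling graphs with $N\to\infty$, the quantity $1/\nu(G)$ is bounded by a polynomial in $\log N$ if and only if the treewidth is.

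Each factor in the lower bound of (10) is nearly necessary.

**Proposition 1.**

(i) For large $r$, there is a graph with $N=r+r^4$, treewidth at most $r$, and $\nu(G)\le3/(r-1)$.

(ii) For every $m\ge2$, there is a graph with $N=2m^{2m}$, treewidth $3$, and $\nu(G)\le2/m=O(\log\log N/\log N)$.

*Proof.* (i) Take the complete bipartite graph with $r$ hubs and $q=r^4$ other agents, and fix a correct rule. Assign each of the $q$ agents independently to a uniformly chosen hub. This gives disjoint coalitions $C_1,\dots,C_r$, with $(r-1)q$ links to non-hub agents in total.

Call $s$ heavy if $C_s$ relies on at least $r^3$ non-hub agents. Given $C_s$, the other non-hub agents are independently and uniformly distributed among the other hubs. For $t\ne s$, the probability that $s$ is heavy but $C_s$ relies on no member of $C_t$ is therefore at most $e^{-r^2}$. Since there is no clash, $s$ and $t$ are both heavy with probability at most $2e^{-r^2}$. As in (9), at most $3q$ of the $(r-1)q$ links are kept in expectation.

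(ii) Put $\ell:=m^{2m}$. The agents are the pairs $(t,a)\in\{1,\dots,\ell\}\times\{0,1\}$. Distinct agents are adjacent when their first coordinates differ by at most one. This graph has treewidth $3$. For $0\le h\le m$, divide $\{1,\dots,\ell\}$ into consecutive intervals of length $m^{2h}$, called intervals of level $h$.

Fix a correct rule. Choose $f\in\{0,1\}^\ell$ uniformly, and put $\bar f:=1-f$. An interval $I$ defines the coalition $C(I,f):=\{(t,f_t)\mid t\in I\}$. Let $K(I,f)$ be the set of $t\in I$ for which this coalition relies on $(t,\bar f_t)$. Let $U_h(f)$ be the union of the intervals of levels $1,\dots,h$ with $K(I,f)\ne\emptyset$, and put $U_0(f):=\emptyset$.

Let $I$ have level $h\ge1$. If an interval $J\subseteq I$ meets $K(I,f)$ and has $K(J,\bar f)\ne\emptyset$, then the disjoint coalitions $C(I,f)$ and $C(J,\bar f)$ rely on each other's members. Hence $K(I,f)$ avoids $U_{h-1}(\bar f)$. Put
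$$\Delta_I:=|I\cap U_{h-1}(f)|-|I\cap U_{h-1}(\bar f)|.$$
If $K(I,f)\ne\emptyset$, then $I\subseteq U_h(f)$. In all cases, therefore,
$$|K(I,f)|\le|I\cap(U_h(f)\setminus U_{h-1}(f))|+|\Delta_I|.\tag{11}$$

The $m^2$ intervals of level $h-1$ inside $I$ contribute independent terms to $\Delta_I$. Each term has mean zero, by exchanging $f$ and $\bar f$, and has absolute value at most $|I|/m^2$. Thus $\mathbb E|\Delta_I|\le|I|/m$.

Sum (11) over all intervals of levels $1,\dots,m$. The first terms total at most $\ell$, and the second terms total at most $\ell$ in expectation. Of the $m\ell$ links considered, at most $2\ell$ are kept in expectation. ∎

## VI. EXAMPLES

We compare three kinds of design on the complete graph and on the directed ring, which is the coupling graph of the tank network in [1].

*Inherited assumptions.* Suppose that two edges $(j_1,i_1)$ and $(j_2,i_2)$ of the complete graph carry nontrivial assumptions, with $j_1\ne j_2$ and $i_1\ne i_2$. Then the coalitions $\{i_1,j_2\}$ and $\{i_2,j_1\}$ produce a clash. The edges carrying such assumptions must therefore share one tail or one head, so they number at most $N-1$ out of $N(N-1)$. On the ring, at most one of the $N$ edges can carry one [1, Corollary 1].

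In both cases, the uniform valuation on the links of singletons bounds the ratio of inherited rules by $1/N$. Keeping all assumptions about one uniformly chosen agent attains this value.

*Known partition.* If contracts may depend on the whole partition, order its coalitions randomly and let each rely on its neighbors in earlier coalitions. Every link of the partition is kept with probability $1/2$. This is optimal on both graphs, since both have a clash.

*Known membership only.* Theorem 1 gives the ratio for the complete graph. On the ring, every proper coalition $C$ is an interval with one neighbor $j$ and a last member $e(C)$. Order the agents randomly, and let $C$ rely on $j$ exactly when $j$ precedes $e(C)$ in that order.

In a cycle of kept links we would have $j_t=e(C_{t+1})$, so $e(C_{t+1})$ would precede $e(C_t)$ for every $t$. This is impossible, and the rule is correct. It keeps each link with probability $1/2$, so $\nu(G)=1/2$.

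**TABLE I. Optimal retention ratios, with the values for $N=12$ in parentheses**

| Coupling graph | Inherited | Known membership | Known partition |
|---|---|---|---|
| Directed ring | $1/N$ (0.083) | $1/2$ (0.500) | $1/2$ (0.500) |
| Complete graph | $1/N$ (0.083) | $\nu_N$ (0.261) | $1/2$ (0.500) |

On the ring, inheritance accounts for the entire gap between $1/N$ and $1/2$. On the complete graph, inheritance and ignorance of the partition each cost a factor of order $\sqrt N$.

## VII. CONCLUSION

Coalitions that choose their assumptions from their membership alone can keep a fraction $\nu_N\sim1/\sqrt N$ of their total value while remaining correct for every partition. This fraction is exactly optimal under full coupling. On general networks, the optimal fraction is inverse polylogarithmic or better precisely when the treewidth is at most polylogarithmic.

Two questions remain. The exponent $c_2$ in (10) is not optimized, and Theorem 1 shows that it cannot exceed $1/2$. Also, the retention ratio measures the additive value of assumptions, and converting it into a bound on the robustness degree of a particular plant requires a separate analysis.

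## REFERENCES

[1] K. Kanno, K. Hoshino, and T. Hatanaka, "Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions," arXiv:2609.23579, 2026.

[2] A. Benveniste et al., "Contracts for system design," *Found. Trends Electron. Des. Autom.*, vol. 12, no. 2–3, pp. 124–400, 2018.

[3] M. Abadi and L. Lamport, "Conjoining specifications," *ACM Trans. Program. Lang. Syst.*, vol. 17, no. 3, pp. 507–535, 1995.

[4] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, art. 109910, 2021.

[5] K. Ghasemi, S. Sadraddini, and C. Belta, "Decentralized signal temporal logic control for perturbed interconnected systems via assume-guarantee contract optimization," in *Proc. IEEE Conf. Decis. Control*, 2022, pp. 5226–5231.

[6] P. Frankl and A. Kupavskii, "Erdős–Ko–Rado theorem for $\{0,\pm1\}$-vectors," *J. Combin. Theory Ser. A*, vol. 155, pp. 157–179, 2018.

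[7] A. Cameron, "Extremal numbers for directed hypergraphs with two edges," *Electron. J. Combin.*, vol. 25, no. 1, P1.56, 2018.

[8] G. O. H. Katona, "Intersection theorems for systems of finite sets," *Acta Math. Acad. Sci. Hungar.*, vol. 15, pp. 329–337, 1964.

[9] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *J. Algorithms*, vol. 7, no. 3, pp. 309–322, 1986.

[10] C. Chekuri and J. Chuzhoy, "Polynomial bounds for the grid-minor theorem," *J. ACM*, vol. 63, no. 5, art. 40, 2016.

[11] N. Robertson, P. Seymour, and R. Thomas, "Quickly excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 62, no. 2, pp. 323–348, 1994.
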